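# Planning vs. Learning: The Long-Run Payoff against Mean-Based Learners Is EXPSPACE-Complete to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a strategic player can earn per round in a long repeated bimatrix game against mean-based learners, a class that includes Hedge. Deng, Schneider and Sivan expressed this value as a control problem and asked whether it can be solved, even inefficiently. We determine its approximation complexity for games in which the learner has no weakly dominated action. Computing the value within an additive $\varepsilon$, with $1/\varepsilon$ in unary, is EXPSPACE-complete. The lower bound also holds against each individual mean-based algorithm, and it excludes polynomial-space approximation schemes unconditionally. It comes from forcing the player to carry out an exponentially long interactive proof in the low-order digits of its action counts. The matching algorithm replaces arbitrarily fine oscillations around ties by nested cycles of bounded precision.

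## I. Introduction

No-regret algorithms are a standard way to act in a repeated game without modeling the opponent [1]. Many of them, including Hedge, Follow-the-Perturbed-Leader and EXP3, are *mean-based*: they almost never play an action whose cumulative reward trails the best one by a constant fraction of the horizon [2]. A strategic opponent, the *optimizer*, can exploit this regularity. It can extract the full welfare from a learning buyer [2], and in general games it can earn more than the Stackelberg value [3]. Optimal exploitation is understood in several structured settings [2], [4], [5].

### A. Motivation

For general games, Deng, Schneider and Sivan [3] identified the optimal long-run payoff with the value $U^*$ of a piecewise-linear control problem. They left open how to compute it, and whether it is computable at all.

Later work established NP-hardness of related planning problems. Assos, Dagan and Daskalakis [6] did so against fictitious play. Assos, Dagan and Rajaraman [7] obtained an additive gap linear in the horizon against Hedge. Further NP-hardness results cover mean-based learners at polynomial horizons [8], empirical risk minimization [9], and replicator dynamics in rank-one games [10]. These results do not determine the complexity of $U^*$, where the game is fixed, the horizon tends to infinity, and a strategy may have any number of phases.

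### B. Contribution of this Paper

- **Lower bound.** Approximating $U^*$ to inverse-polynomial accuracy is EXPSPACE-hard, even when the optimizer's payoffs lie in $\{0,\frac12,1\}$.
- **Independence of the learner.** The same instances are hard against every mean-based algorithm, including when the optimizer is adaptive.
- **Matching algorithm.** The value $U^*$ can be approximated within $\varepsilon$ in space exponential in a polynomial of $1/\varepsilon$ and the input length.

The reduction builds on IP = PSPACE [11], [12] and the sum-check protocol [13]. Encoding a vector as the digits of one number and folding its halves is taken from Bünz, Fisch and Szepieniec [14]. Merging two half-length claims follows Pietrzak [15]. Short linear descriptions of doubly exponential numbers go back to Fischer and Rabin [16]. Our task is to make a bimatrix game enforce such protocols, although it has no source of randomness and its entries have only polynomially many bits.

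Section II defines the model and states the theorems. Section III derives their consequences, and Section IV lists what remains open. The proofs are in the Appendix.

## II. System Modeling

### A. Setup and Assumptions

The optimizer chooses rows and has payoff matrix $A\in[0,1]^{m\times n}$. The learner chooses columns and has payoff matrix $B\in[-1,1]^{m\times n}$. Both matrices are rational, with columns $A_j$ and $B_j$. We write $|y|$ for the $\ell_1$ norm.

As in [3], we assume that no column of $B$ is weakly dominated by a mixture of the others. By the minimax theorem, there are then $\kappa\in(0,1]$ and mixed strategies $\alpha_j$ with
$$\langle B_j-B_{j'},\alpha_j\rangle\ge\kappa\qquad(j'\ne j).\tag{1}$$
We do not make the further simplifying assumption of [3] that the rows of $B$ positively span $\mathbb R^n$.

### B. Model of the Learner: Mean-Based Play

Let $y\in\mathbb R^m_+$ count how often each row has been played. Column $j$ has *score* $\langle B_j,y\rangle$, and a column of maximal score is a *leader*.

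A learner is *mean-based* if there is a sequence $\gamma_T\to0$ with the following property. In each round of a $T$-round game, any column that trails a leader by more than $\gamma_TT$ is played with probability at most $\gamma_T$.

### C. Model of the Optimizer: Monotone Curves

A *curve* is a coordinatewise nondecreasing polygonal path in $\mathbb R^m_+$, parametrized by $\ell_1$ length. Its *payoff* is the integral of $\langle A_j,dy\rangle$ over the points at which the leader $j$ is unique. Define
$$U^*=\sup\{\text{payoff}/\text{length}:\ \text{curves starting at }0\}.$$

The following proposition is Theorem 9 of [3] without the spanning assumption.

**Proposition II.1 (Meaning of the value).**

1. The value $U^*$ is unchanged if the optimizer may choose among tied leaders on each segment.
2. For every $\eta>0$, some nonadaptive optimizer earns $(U^*-\eta)T-o(T)$ against every mean-based learner.
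3. Some mean-based learner holds every nonadaptive optimizer to $U^*T+o(T)$.

*Proof: see Appendix A.*

**Theorem II.2 (Hardness).** For every language $\mathcal L\in\mathrm{EXPSPACE}$, there is a polynomial-time map from strings $\xi$ to games and numbers $\varepsilon\ge1/\mathrm{poly}(|\xi|)$ with the following properties. The game satisfies (1), the entries of $A$ lie in $\{0,\frac12,1\}$, and:

1. If $\xi\in\mathcal L$, then $U^*\ge\frac34-\frac\varepsilon2$.
2. If $\xi\notin\mathcal L$, then every optimizer earns in expectation at most $(\frac34-\varepsilon)T+o(T)$ against every mean-based learner. In particular, $U^*\le\frac34-\varepsilon$.

*Proof: see Appendix B.*

**Theorem II.3 (Algorithm).** For a game of description length $N$ that satisfies (1), the value $U^*$ can be computed within $\varepsilon$ in space $2^{\mathrm{poly}(N,1/\varepsilon)}$.

*Proof: see Appendix C.*

## III. Complexity Results

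**Corollary III.1.** Given a game satisfying (1), a rational $v$, and $1/\varepsilon$ in unary, distinguishing $U^*\ge v+\varepsilon$ from $U^*\le v$ is EXPSPACE-complete.

This follows directly from the two theorems. By the space hierarchy theorem, there is a $c>0$ such that no algorithm solves the problem in space $2^{N^c}$ on inputs of length $N$. Duplicating rows does not change $U^*$, so hardness persists at accuracy $m^{-c'}$ for every fixed $c'>0$. By Proposition II.1 and Theorem II.2, these lower bounds also apply to the long-run optimal payoff against any fixed mean-based algorithm, such as Hedge with learning rate $T^{-1/2}$.

The hardness comes from the fact that action counts never decrease. An upper bound on two counts limits the total variation of their difference. Numbers stored in such differences must therefore remain nearly fixed while faster actions test them. The tests certify smaller scales, which permit more precise tests, until doubly exponentially small scales are reached. A single number then holds exponentially many messages, and a variation bound prevents its early digits from depending on later coins.

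## IV. Conclusion and Outlook

The control problem of [3] can be approximated to any accuracy, and exponential space is both sufficient and necessary at inverse-polynomial accuracy. Our lower bound does not address constant accuracy, and our hard games do not satisfy the additional spanning assumption of [3]. Our algorithm computes the payoff that can be guaranteed against all mean-based learners. A particular learner may concede more, and for its value we prove only the lower bound.

## Appendix

### A. Proof of Proposition II.1

Cut a curve into segments, and label segment $k$ with a column $j_k$ that leads throughout it. Before segment $k$, insert the increment $\theta_k\alpha_{j_k}$, where $\theta_{k+1}=4\theta_k/\kappa$. The earlier insertions have total length at most $\kappa\theta_k/3$. By (1), column $j_k$ now leads along its segment by at least $\kappa\theta_k/3$. Letting $\theta_1\to0$ proves part 1.

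For part 2, scale the perturbed curve to length $T$ and follow it with pure actions, with $O(1)$ rounding error. The margins are linear in $T$, so they eventually exceed $\gamma_TT$.

For part 3, let the learner draw $y^0$ uniformly from $[0,\sqrt T]^m$ once, and always play a leader at $y^0+y$. This learner is mean-based. Fix the optimizer's sequence. Since the columns of $B$ are distinct, the segment traversed in a given round meets a tie with probability $O(T^{-1/2})$. In all other rounds the optimizer earns the payoff of that segment. The segments form part of a curve from $0$ of length at most $T+m\sqrt T$. ∎

### B. Proof of Theorem II.2

Asymptotic notation refers to $|\xi|\to\infty$. Finitely many short inputs are handled by table lookup.

**Step 1: The verifier as a system of digit equations.**

Every PSPACE language has a public-coin interactive proof with perfect completeness [11], [12]. Padding, sequential repetition and the insertion of ignored bits give a protocol for $\mathcal L$ with $R=2^r$ rounds, where $|\xi|\le r\le\mathrm{poly}(|\xi|)$. In round $p=0,\dots,R-1$, the prover sends a bit $\mu_p$, and then a fair public coin $\chi_p$ is tossed. A fixed one-tape machine decides from $\xi$ and the transcript in fewer than $R-3$ steps. If $\xi\in\mathcal L$, some prover is always accepted. Otherwise every prover is accepted with probability at most $2^{-|\xi|}$.

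Set
$$k=2r+1,\quad K=2k^4,\quad w=K^2,\quad b=2^w,\quad L=6k+12,\quad \beta_a=b^{-2^a}.$$
The quantities $R$, $K^{O(k)}$ and $(K!)^{O(k)}$ are all $b^{o(1)}$.

Write the machine's $R\times R$ computation table row by row, with the head kept away from the two boundary columns. Use windows of three cells as symbols, omit rejecting windows, and mark the symbols of the first row. Acceptance is then equivalent to the existence of a string $\sigma_0,\dots,\sigma_{R^2-1}$ over a fixed alphabet such that:

- the pairs $(\sigma_p,\sigma_{p+1})$ and $(\sigma_p,\sigma_{p+R})$ avoid two fixed lists;
- for $p<R$, the symbol $\sigma_p$ carries $(\mu_p,\chi_p)$ and lies in a prescribed set, which is the same for all $p>|\xi|+2$.

Let
$$\mathcal C=\Big\{\sum_{p<2^k}\pi_pb^{-p}:\pi_p\in\{0,1\}\Big\}.$$
We express acceptance by a *digit system*. It has $\mathrm{poly}(k)$ unknowns in $\mathcal C$, affine equations with integer coefficients of $\mathrm{poly}(k)$ bits, and shifts $X'=\beta_rX$ or $X'=\beta_{2r}X$. A sum of fewer than $b$ elements of $\mathcal C$ lies in $\mathcal C$ exactly when their supports are disjoint. Disjointness is therefore expressible with one more unknown.

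Shifting $1$ gives the unknowns $h=b^{-R}$ and $b^{-R^2}$. The geometric-series identity then defines $\sum_{p<R}b^{-p}$ and $\sum_{p<R^2}b^{-p}$. For each symbol $\sigma$, let $X_\sigma$ record its positions, and impose the following conditions.

- Require $\sum_\sigma X_\sigma=\sum_{p<R^2}b^{-p}$.
- For each forbidden pair $(\sigma,\sigma')$, require $X_{\sigma'}$ to be disjoint from $X_\sigma/b$ or from $\beta_rX_\sigma$, according to the list.
- Require each $X_\sigma$ to be disjoint from the first-row positions at which $\sigma$ is not allowed.

Sums over marked symbols give the unknowns $V=\sum_{p<R}\mu_pb^{-p}$ and $Y_0=\sum_{p<R}\chi_pb^{-p}$. Add unknowns $Y_1,\dots,Y_{w-1}$ constrained only to have support in the first row, and put
$$\nu=b^{R-1}\sum_{i<w}2^iY_i=\sum_{p<R}d_pb^{R-1-p},\qquad 0\le d_p<b.$$
The system has a solution with given $(\nu,V)$ exactly when the transcript $(\mu_p,\ d_p\bmod2)_{p<R}$ is accepted.

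**Step 2: Folding.**

Let $\varphi(t)=t^2(1-t)^2$ and $\mathrm{val}(\pi)=\sum_p\pi_pb^{-p}$. A *claim of order* $q\le k$ is a real quadruple $(x,s,v,v')$. It is *$e$-true* if some vector $\pi$ of $2^q$ integer multiples of $(K!)^{-q}$, each of absolute value at most $(2K)^{k+q}$, satisfies
$$|x-\mathrm{val}(\pi)|\le e,\qquad\Big|s-\sum_p\varphi(\pi_p)\Big|\le e,\qquad|v'-\beta_qv|\le e.$$
A *reply* consists of reals $x_0,x_1,v''$ and a polynomial $g$ of degree at most four. For $j\in\{0,\dots,K-1\}$, the *$j$-th fold* is the claim of order $q-1$ given by
$$\big((1-j)x_0+jx_1,\ \ g(j),\ \ v+jv''+j^2x_1,\ \ v''+jv'+j^2(x-x_0)\big).$$
For fixed $j$, it is linear in the claim and the reply.

**Lemma 1.** Let $e\le\beta_{q-1}$. If $|s-g(0)-g(1)|\le e$ and the folds for five distinct values of $j$ are $e$-true, then the claim is $K^5e$-true.

*Proof.* Interpolate the digit vectors of two of the folds as $(1-j)\pi^0+j\pi^1$. The entries of $\pi^0$ and $\pi^1$ are admissible at order $q$, and $|x_i-\mathrm{val}(\pi^i)|\le2Ke$.

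For each of the five folds, the value of its digit vector is within $5K^2e$ of $\mathrm{val}((1-j)\pi^0+j\pi^1)$. All these entries have size $b^{o(1)}$ and a common denominator $b^{o(1)}$. If the two vectors were different, their first differing entry would separate their values by at least $b^{1-o(1)}\beta_{q-1}>5K^2e$. They are therefore equal.

Consequently $g$ is within $e$ of the quartic $\sum_p\varphi((1-j)\pi^0_p+j\pi^1_p)$ at five integers. By Lagrange interpolation, it is within $5K^4e$ of that quartic at $0$ and $1$.

With $\beta=\beta_{q-1}$, the quadratic
$$(v''-\beta v)+j(v'-\beta v'')+j^2(x-x_0-\beta x_1)$$
has absolute value at most $e$ at three integers. Its coefficients are thus at most $3K^2e$ in absolute value. Since $\beta_q=\beta^2$, the concatenation $(\pi^0,\pi^1)$ is the required witness. ∎

Conversely, suppose that $x$ has $2^q$ digits in $\{0,1\}$, that $s=0$, and that $v'=\beta_qv$ with $|v|\le2$. The *honest reply* consists of the values of the two halves, the number $\beta_{q-1}v$, and the quartic above. Repeated honest replies keep every fold $0$-true, with integer digits and with all numbers of size $b^{o(1)}$.

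A claim of order $0$ says that $x$ is an integer with $|x|\le(2K)^k$, that $s=\varphi(x)$, and that $v'=v/b$. Using a Boolean circuit for $\varphi$, we express this by linear constraints on the claim and on $\mathrm{poly}(k)$ *auxiliary bits*, with coefficients of size at most $b^{o(1)}$. If the bits are within $e\le1/b$ of $\{0,1\}$ and the constraints hold within $e$, rounding the bits shows that the claim is $b^{o(1)}e$-true.

**Step 3: Registers, tests and modules.**

A *register* is a coordinate of $y$, so it is nonnegative and nondecreasing. A *variable* is a difference $x=x^+-x^-$ of two registers. Giving it the *budget* $Q$ means imposing $x^+,x^-\le Q$.

A *test* is a list of $K$ systems of linear constraints, called its *answers* $0,\dots,K-1$. A test may have a designated register as its *period*. Constraints that belong to no test are *common*. All constraints are homogeneous in $y$.

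We use a register $z$ and *scale registers* $u_{a,i}$, for $0\le a\le k$ and $1\le i\le2L$. The intended value of $u_{a,i}$ is $\beta_a^iz$. We impose $u_{0,i}=b^{-i}z$ directly. For $a\ge1$ and $i\le L$, the symbol $u_{a,i}$ is another name for $u_{a-1,2i}$.

A *module* has a unit $u=u_{a,i}$ with $a\ge1$ and $i\ge L$, an order $q\le a$, and a list of input claims given as linear forms in $y$. It represents each number as that number times $u$. It consists of the following parts.

- **Layers $\ell=0,\dots,q$.** Layer $\ell$ has variables for a list of claims of order $q-\ell$. It also has their replies if $\ell<q$, and their auxiliary bits if $\ell=q$. Each variable $x$ of this layer has budget $u_{a,i-6\ell-6}$ and satisfies $|x|\le\sqrt b\,u$.
- **Common constraints.** These equate the claims of layer $0$ with the inputs, impose $s=g(0)+g(1)$ for each reply, and impose the order-$0$ constraints on layer $q$.
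- **Bit tests.** Each auxiliary bit has a test without a period. Even answers say that the bit is $0$, and odd answers say that it is $u$.
- **Fold tests.** For each $\ell\ge1$ there is one test with period $u_{a,6\ell+5}$. Answer $j$ says that all claims of layer $\ell$ are the $j$-th folds of those of layer $\ell-1$.

For $1\le a\le k$ and $L\le i<2L$, include a *calibration module* with unit $u_{a,i}$, order $a$, and input $(0,0,u_{a,i},u_{a,i+1})$.

Represent the unknowns of the digit system by variables with unit $u=u_{k,2L}$, except that $h$ is a single register. Make its affine equations common constraints, and give $V$ the budget $2Ru$. Add three *main modules* with this unit. The first has order $k$ and an input $(X,0,0,0)$ for every unknown $X$. The other two have orders $r$ and $2r$, and an input $(0,0,X,X')$ for every corresponding shift.

Finally, add registers $W^+$ and $W^-$, with the common constraint
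$$W^++W^-=b^{-1}\sum_{i<w}2^iY_i.$$
Add a *sweep test* with period $u_{r,1}$, whose answer $j$ says $W^+-W^-=(j\bmod2)\,h$.

Let $M=\mathrm{poly}(k)$ be the number of tests, and set $\varepsilon=(MK)^{-3}$.

**Step 4: The game.**

There is a row for each register and a row $(c,j)$ for each test $c$ and answer $j$. Write $y_c=\sum_jy_{c,j}$ and $y_*=\sum_cy_c$.

*Guard* $0$ is the constraint $y_*\le0$. *Guard* $(c,j)$ consists of answer $j$ of test $c$, all common constraints, and
$$y_*\le z,\qquad y_{c'}-y_{c''}\le u_{a,i},\qquad y_{c',j'}-y_{c',j''}\le\mathrm{period}(c').\tag{2}$$
These range over all tests, answers and scale registers. The last one applies whenever $c'$ has a period.

For each guard $\omega$, add two more rows, with counts $\theta_\omega$ and $\psi_\omega$. Let $\mathcal F_\omega$ consist of the following linear forms:

- the zero form;
- $f-\psi_\omega/b$, for each inequality $f\le0$ of the guard;
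- $2\psi_{\omega'}-\psi_\omega$, for each guard $\omega'\ne\omega$.

For each $f\in\mathcal F_\omega$, create a column $(\omega,f)$ with score $\theta_\omega+\alpha f(y)$. Here $\alpha=2^{-\mathrm{poly}(k)}$ is chosen so that every coefficient of every $\alpha f$ has absolute value at most $1/b$.

Row $(c,j)$ earns $1$ against column $((c,j),0)$. Row $z$ earns $\frac12$ against column $(0,0)$. All other entries of $A$ are zero.

Column $(\omega,0)$ is the unique best response to the equal mixture of rows $\theta_\omega$ and $\psi_\omega$. Using linear programming, delete weakly dominated columns one at a time until none remains. This preserves the maximal score at every $y\ge0$ and never deletes a column $(\omega,0)$. The resulting game satisfies (1) and is constructed in polynomial time.

**Step 5: Play when $\xi\in\mathcal L$.**

Keep every $\psi_\omega$ at zero. Play row $z$ for time $1$, and then raise the scale registers to their intended values.

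Next, raise $y_*$ from $0$ to $1$ in slots of length $\beta_k^{2L}$. Each slot is divided equally among the tests. A test of period $P$ uses answer $\lfloor y_*/P\rfloor\bmod K$, and a bit test uses an answer matching its bit. Thus (2) holds.

Update the registers between slots. With $\nu=\lfloor b^Ry_*\rfloor$, the digit variables hold the solution for $\nu$ and the honest prover's messages. Set $W^+=\lceil\nu/2\rceil h$ and $W^-=\lfloor\nu/2\rfloor h$. Every module holds honest replies and folds.

In a module with unit $u=u_{a,i}$, layer $\ell$ changes only when $y_*$ is a multiple of $\beta_a^{6\ell+5}$. Each change has size at most $b^{o(1)}u$, so the budget $\beta_a^{-6\ell-6}u$ suffices. The message $\mu_p$ depends only on $d_0,\dots,d_{p-1}$, so it changes fewer than $b^p$ times. Hence $V$ has variation at most $Ru$ and also respects its budget. All registers other than $z$ together take time at most $\mathrm{poly}(k)/b$.

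If $t$ denotes the length of the curve described so far, simultaneously maintain
$$\theta_\omega=t/b-\alpha\max_{f\in\mathcal F_\omega}f(y).$$
These counts are nondecreasing and piecewise linear, and they add at most $\mathrm{poly}(k)/b$ to the length. The maximal score is now $t/b$, and $(\omega,0)$ is a leader whenever guard $\omega$ holds. With favorable tie-breaking the curve earns $\frac32$ over length at most $2+\mathrm{poly}(k)/b$. Proposition II.1 gives $U^*\ge\frac34-\frac\varepsilon2$.

**Step 6: The timing of any profitable play.**

Call a round *regular* if the learner's column trails by at most $\gamma_TT$. The expected number of other rounds is $o(T)$. It therefore suffices to show the following for large $T$: if some realized play earns at least $(\frac34-\varepsilon)T$ in regular rounds, then $\xi\in\mathcal L$.

Rescale time and counts by $2/T$, and interpolate $y$ linearly on $[0,2]$. A time is *paid for* $\omega$ if it lies in the closed interval of a regular round in which column $(\omega,0)$ yields a positive payoff. At such times every $f\in\mathcal F_\omega$ is at most some $\delta$, where $\delta\to0$ as $T\to\infty$. Put $\zeta=\beta_k^{3L}$ and take $T$ so large that $\delta\le\zeta/4$. Since $\psi_\omega\le2$, guard $\omega$ holds within $3/b$ at its paid times.

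Let $\tau_0$ and $\tau_1$ be the total times paid for guard $0$ and for tests. Then
$$\tau_0/2+\tau_1\ge\tfrac32-2\varepsilon,\qquad\tau_0+\tau_1\le2,\qquad\tau_1\le1+2/b,$$
where the last bound comes from the constraint $y_*\le z$. Hence $\tau_0,\tau_1\ge1-O(\varepsilon)$.

Let $J$ be the interval after the last time paid for guard $0$. Tests have been played for time at most $3/b$ before $J$. Thus $|J|=1\pm O(\varepsilon)$ and $z=1\pm O(\varepsilon)$ on $J$. From now on, *paid* means paid for a test. The unpaid measure $\lambda$ satisfies $\lambda(J)=O(\varepsilon)$.

Consider an interval $I\subseteq J$ at whose paid times all differences $y_{c'}-y_{c''}$ are at most $f$. Comparing its first and last paid times shows that each test is paid for time at most $|I|/M+2f$. Therefore
$$\text{time in $I$ paid for test }c\ \ge\ |I|/M-\lambda(I)-2Mf.\tag{3}$$
If also all differences $y_{c,j}-y_{c,j'}$ are at most $P$ at those times, then similarly
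$$\text{time in $I$ paid for }(c,j)\ \le\ |I|/(MK)+2f+2P.\tag{4}$$

We next show that the counts $\psi_\omega$ are negligible. Cut the final part of $J$, of length $1/M$, into intervals of length $b^{-1/2}$. The register $u_{0,1}$ allows $f=8/b$ in (3). The intervals that miss some test therefore have total length $O(M\varepsilon)$, so at least $b^{1/3}$ intervals contain paid times of two different guards.

Across each such interval, the forms $2\psi_{\omega'}-\psi_\omega$ force $\max_\omega\psi_\omega-\delta$ at least to double if it is positive. Before this final part, we thus have
$$\max_\omega\psi_\omega\le\delta+2^{1-b^{1/3}}\le\zeta/2,$$
because $\log(1/\zeta)=b^{o(1)}$. Remove the final part from $J$, and shrink $J$ so that its endpoints are paid. Every guard now holds within $\zeta$ at its paid times in $J$.

**Step 7: Soundness of the modules.**

Call $u_{a,i}$ *calibrated* if it equals $(1\pm O(\varepsilon))\beta_a^i$ throughout $J$. The registers $u_{0,i}$ are calibrated.

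**Lemma 2.** Consider a module with unit $u=u_{a,i}$, and let $\beta=\beta_a$. Suppose that $J$ has paid endpoints and that $u_{a,1},\dots,u_{a,i}$ are calibrated. Outside a set of measure $O(k/K)$, every time in $J$ is paid and the input claims divided by $u$ are $b\beta^3$-true.

*Proof.* Divide all variables of the module by the current value of $u$. Constraints then hold within $\zeta/u\le\beta^3$. The budgets, the range constraints and the monotonicity of $u$ bound the variation of each layer-$\ell$ variable over the paid times by $4\beta^{-6\ell-6}$.

Call an interval *quiet* for a layer if each variable of the layer varies by at most $\beta^3$ over its paid times. In a partition into intervals of length $t$, those that are not quiet for layer $\ell$ have total length at most
$$\mathrm{poly}(k)\,t\,\beta^{-6\ell-9}.\tag{5}$$

Cut $J$ into *frames* of length $\beta^{L-1}$. Here and below we discard an incomplete final interval, whose length is at most $\beta$. By (3) with $f=2\beta^L$, every test is paid in a frame $F$ for time at least $|F|/(2M)-\lambda(F)$.

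Put $e_\ell=K^{6(q-\ell)}\sqrt b\,\beta^3$. Call a frame *$\ell$-sound* if the claims of layer $\ell$ are $e_\ell$-true at all its paid times.

If a frame is quiet for layer $q$ and every test is paid in it, then all auxiliary bits are within $2\beta^3$ of $\{0,1\}$ at its paid times. Such a frame is $q$-sound. By (3) and (5), the remaining frames have total length $O(M\varepsilon)+\mathrm{poly}(k)\beta^2$.

To pass from $\ell$ to $\ell-1$, let $c$ be the corresponding fold test. Group the frames into *windows* of length $\beta^{6\ell+4}$. By (4) with $P=2\beta^{6\ell+5}$, each answer of $c$ is paid in a window $I$ for time at most $2|I|/(MK)$.

Call a window *rich* if five distinct answers of $c$ are paid inside its $\ell$-sound frames. In a window $I$ that is not rich, the total length $t$ of the $\ell$-sound frames satisfies
$$\frac t{2M}-\lambda(I)\le\frac{8|I|}{MK}.$$
Summed over all such windows, this length is $O(1/K+M\varepsilon)$. By (5), the windows that are not quiet for layer $\ell-1$ have total length at most $\mathrm{poly}(k)\beta$.

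Now take any paid time in a window that is rich and quiet for layer $\ell-1$. At that time, five folds of each layer-$(\ell-1)$ claim are true within $e_\ell+O(K^4\beta^3)\le2e_\ell$. By Lemma 1, all frames of the window are $(\ell-1)$-sound.

Each layer therefore loses measure $O(1/K)$. Finally, $e_0+\beta^3\le b\beta^3$. ∎

Apply Lemma 2 to the calibration modules in increasing order of $(a,i)$. At the good times of such a module,
$$u_{a,i+1}=\beta_au_{a,i}(1\pm b^{-3}).$$
Shrink $J$ to an interval between two good times, losing measure $O(k/K)$. Since $u_{a,i+1}$ is monotone, it is calibrated on the whole new interval.

There are $O(k^2)$ calibration modules. Their accumulated relative errors are $o(\varepsilon)$, and the total loss of length is $O(k^3/K)=o(1)$.

Now apply Lemma 2 to the main modules, with $u=u_{k,2L}$ and $\beta=\beta_k$. We obtain a set $\mathcal G$ of paid times, of measure $1-o(1)$, at which all their inputs are $b\beta^3$-true.

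For an input $(X,0,0,0)$, each $\varphi(\pi_p)$ is a nonnegative multiple of $(K!)^{-4k}$, so it must be zero. Thus $X/u$ is within $b\beta^3$ of $\mathcal C$. Round all unknowns to $\mathcal C$. The residual of each equation or shift is then a multiple of $\beta^2$ of size at most $2^{\mathrm{poly}(k)}\beta^3<\beta^2$, so it vanishes. Every time in $\mathcal G$ therefore yields an exact solution of the digit system.

**Step 8: Extracting a prover.**

Cut $J$ into intervals of length $20MK\beta_r$. Apply (3) and (4) to the sweep test, with $f=2\beta_k^L$ and $P=2\beta_r$. An interval $I$ in which one parity of answers is never paid has $\lambda(I)\ge|I|/(4M)$.

Hence all but an $o(1)$ fraction of the intervals contain both parities and meet $\mathcal G$. Taking every other one of these gives times $t_1<\dots<t_N$ in $\mathcal G$, with
$$N\ge b^R/(100MK),$$
such that both parities are paid between any two consecutive times.

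The register $h$ is monotone and equals $(1\pm o(1))\beta_ru$ on $\mathcal G$. Thus $W^++W^-$ increases by at least $\frac23\beta_ru(t_{i+1})$ between $t_i$ and $t_{i+1}$. The integer $\nu_i$ obtained at time $t_i$ equals $b^R(W^++W^-)/u$ up to $o(1)$. With $\Delta_i=1-u(t_i)/u(t_{i+1})$, it follows that
$$\nu_{i+1}-\nu_i\ge\tfrac12-2b^R\Delta_i,\qquad\sum_i\Delta_i=O(\varepsilon).$$

Push the $\nu_i$ onto a stack in order, first popping all entries that are at least as large as the new one. Pushing $\nu_{i+1}$ pops at most $(\nu_i-\nu_{i+1}+1)^+\le4b^R\Delta_i$ entries. The final stack is a set $\mathcal N$ of at least $N/2$ integers whose numerical order agrees with their time order.

By the budget of $V$, its normalized and rounded values have variation at most $5R$ along $\mathcal N$. Rounding contributes only $O(b^{R+1}\beta^3)=o(1)$.

A *cell of round $p$* is the set of integers in $[0,b^R)$ with given $d_0,\dots,d_{p-1}$ and $\lfloor d_p/2\rfloor$. It is an interval of relative size $2b^{-p-1}$. Call it *split* if two of its members in $\mathcal N$ have different messages $\mu_p$. Their values of $V$ then differ by at least $b^{-p}/2$. Round $p$ thus has at most $10Rb^p$ split cells, and the split cells of all rounds cover a fraction at most $20R^2/b$ of the integers.

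Consider the following prover. In round $p$ it draws $\lfloor d_p/2\rfloor$ privately and uniformly. It sends the message $\mu_p$ of a member of $\mathcal N$ in the current cell, if there is one. It then takes the public coin as $d_p\bmod2$.

The resulting $\nu$ is uniform. The prover is accepted whenever $\nu$ belongs to $\mathcal N$ and lies in no split cell. This has probability at least
$$\frac1{200MK}-\frac{20R^2}b>2^{-|\xi|}.$$
Hence $\xi\in\mathcal L$. ∎

### C. Proof of Theorem II.3

Notation is independent of Appendix B. It suffices to achieve error $O(n\varepsilon)$, assuming that $1/\varepsilon$ is an integer of at least $10n$.

For a nonempty set $S$ of columns, *$S$-leaders* and the *$S$-payoff* refer to the game restricted to $S$. Let $\mathrm{osc}_S(y)$ be the largest difference between two scores in $S$. Call $y$ *$S$-tied* if $\mathrm{osc}_S(y)=0$. The *gap* of a column in $S$ is the amount by which it trails the $S$-leaders. Gaps are $2$-Lipschitz.

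**Error bound [17], [18, Ch. 10].** Consider a feasible linear system in at most $m$ unknowns, with integer coefficients of at most $Q$ bits and any real right-hand side. A point that violates each constraint by at most $e$ is within $2^{\mathrm{poly}(m,Q)}e$ of a solution, whatever the number of constraints.

For a rational right-hand side, intersecting with a rational box and taking a vertex gives such a solution with bit length polynomial in $m$, $Q$ and the bit lengths of the right-hand entries and the box. Fix $C=2^{\mathrm{poly}(N)}\ge100mn$, large enough for all the applications below.

**Step 1: Certificates.**

Fix a bit bound $\Lambda$. We define cones $\mathcal K_S$ of pairs $(d,p)$ by induction on $|S|$.

An *$S$-chain* consists of points $0\le y_0\le\dots\le y_K$ and numbers $p_1,\dots,p_K$. We require $K\le2^\Lambda$, rational coordinates of at most $\Lambda$ bits, and $p_k\in2^{-\Lambda}\mathbb Z\cap[0,2^\Lambda]$. Each step must be of one of two kinds:

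- *idle*, with $p_k=0$;
- *sliding*, where $y_{k-1}$ and $y_k$ have the same set $S'\subsetneq S$ of $S$-leaders, and $(y_k-y_{k-1},p_k)\in\mathcal K_{S'}$.

The convex cone $\mathcal K_S$ is generated by:

- the pair $(0,-1)$;
- the pairs $(d,\langle A_j,d\rangle)$, where $j\in S$ and $d\ge0$ is $S$-tied;
- the pairs $(y_K-y_0,\sum_kp_k)$ of those $S$-chains for which $y_K-y_0$ is $S$-tied.

A *certificate* is a chain for the set of all columns, with $y_0=0$, in which $S'=S$ is also allowed. Its *value* is $\sum_kp_k/|y_K|$.

The existence of a certificate of at least a given value can be decided nondeterministically in space $\mathrm{poly}(N,\Lambda)$. Guess a chain one step at a time, keeping only its first point, its current point, a counter and the running sum. To verify membership in $\mathcal K_{S'}$, use Carathéodory's theorem: guess at most $m+1$ chains recursively and solve a linear program. The recursion depth is at most $n+1$. Savitch's theorem [19] gives a deterministic algorithm with the square of this space.

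**Step 2: Certificates can be realized.**

**Lemma 3.** Every certificate has value at most $U^*$. Moreover, $p\le|d|$ for every $(d,p)\in\mathcal K_S$.

*Proof.* Let $d\ge0$ be $S$-tied. Call $(d,p)$ *$S$-realizable* if, for every $\eta>0$, there are a tolerance $\eta'>0$ and a curve from $0$ such that:

- the curve stays within $\eta$ of the segment $[0,d]$ and ends within $\eta$ of $d$;
- after translation by any $e$ with $\mathrm{osc}_S(e)\le\eta'$, its $S$-payoff is at least $p-\eta$.

Consider a finite chain, without size restrictions and allowing $S'=S$, whose sliding steps are $S'$-realizable. It can be followed arbitrarily closely, with arbitrarily small loss of payoff and with some positive tolerance. To see this, choose the realizing curves from last to first. Make all errors preceding a step much smaller than that step's tolerance. Also make all errors much smaller than the positive gaps of the columns in $S\setminus S'$, so that these columns never lead during the step.

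We now show by induction on $|S|$ that all of $\mathcal K_S$ is realizable. The pair $(0,-1)$ is trivial. For $(d,\langle A_j,d\rangle)$, play a small multiple of $\alpha_j$ and then $d$.

For a chain generator, move idly to $y_0$, repeat the chain $t$ times, and scale by $1/t$. Repetition is valid because translation by $y_K-y_0$ preserves $S$-leaders. The resulting polygon is within $O(1/t)$ of the required segment.

Realizability is preserved by scaling. It is also preserved by sums, by alternating $t$ copies of the two pairs scaled by $1/t$. This completes the induction, and both assertions follow. ∎

**Step 3: Oscillation near a tie can be certified.**

Let $\rho\le\varepsilon/C$ be a power of two, and put $D=8n/\varepsilon+9$. Fix a rational vector $z\ge0$ with $|z|\le2$ whose positive entries are at least $\rho^2$. Let $G$ be its support and $Z$ the set of remaining rows.

If $z$ is $S$-tied, define, for $S$-tied vectors $d$ supported on $G$ and with arbitrary signs,
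$$H_S(d)=\sup\{p-a/\varepsilon:\ a\ge0,\ (d+az,p)\in\mathcal K_S\}.$$
This function is finite by Lemma 3. It is positively homogeneous and superadditive. Let $d^-$ denote the negative part of $d$. Taking $a=|d^-|/\rho^2$ and $p=0$ gives
$$H_S(d)\ge-\rho^{-3}|d^-|.\tag{6}$$
Consequently $H_S$ is $\rho^{-3}$-Lipschitz.

**Lemma 4.** Let $\Lambda$ be at least a sufficiently large polynomial in $N$, $D\log(1/\rho)$ and the bit length of $z$. Suppose that $z$ is $S$-tied and that a curve from $y$ to $y+d$ has $S$-payoff $p$. For every $S$-tied $d'$ supported on $G$,
$$p\le H_S(d')+10|S|\varepsilon|d|+\rho^{-5}\big(|d-d'|+\mathrm{osc}_S(y)+\mathrm{osc}_S(y+d)\big)+|S|\rho^{-D}|d_Z|.$$

*Proof.* We use induction on $|S|$. If $|S|=1$, then $p\le H_S(d_G)+|d_Z|$, and the Lipschitz bound finishes the proof. Let $|S|\ge2$.

*Cutting the curve.* Nothing is earned where $\mathrm{osc}_S=0$. We can therefore choose $r_0>0$ so that at most $\varepsilon|d|$ is earned where $\mathrm{osc}_S\le r_0$. We set that payoff aside.

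Cut the curve into pieces. A piece that starts at time $s$ ends at the first $t$ with
$$\max\{\mathrm{osc}_S(y(t)),r_0\}\le\rho^6(t-s),$$
or at the end of the curve. There are finitely many pieces. The sum of $\mathrm{osc}_S$ over both endpoints of all pieces is at most
$$\Omega=\mathrm{osc}_S(y)+\mathrm{osc}_S(y+d)+2\rho^6|d|.$$

For a piece with increment $e$, the error bound gives an $S$-tied $e'$ supported on $G$ with $|e-e'|\le C(\mathrm{osc}_S(e)+|e_Z|)$. We claim that the remaining payoff of the piece is at most
$$H_S(e')+(10|S|-5)\varepsilon|e|+\rho^{-3}|e-e'|+\mathrm{osc}_S(\text{end})+\big((|S|-1)\rho^{-D}+\rho^{1-D}\big)|e_Z|.\tag{7}$$
If $\mathrm{osc}_S(\text{end})\ge|e|$ or $|e_Z|\ge\rho^{D-1}|e|$, this follows from (6).

Otherwise, scale the piece to length $1$, so that $\mathrm{osc}_S\le3$ at its start. By the error bound, some nonnegative point of norm at most $3C$ has the same score differences in $S$. Translate the piece to start there.

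*Separating scales.* By the pigeonhole principle, there is an $h\in\{\rho^{8i}:1\le i\le n/\varepsilon\}$ such that the times at which some gap lies in $(\rho^8h,h)$ have measure at most $\varepsilon$. Call a time *good* if no gap lies in this interval and $\mathrm{osc}_S\ge\rho^7$. By the cutting rule, the other times contribute at most $2\varepsilon$ to the remaining payoff. If there are no good times, (7) follows from (6).

Cut the piece into blocks of length $h/4$. In each block that has good times, retain the part between the first and the last of them. The set $S'$ of columns with gap at most $\rho^8h$ is the same at all good times of a block. It is a proper subset of $S$, and the other columns trail strictly throughout the block. Let $y^1\le\dots\le y^{2q}$ be the endpoints of the retained parts, where $q\le5/h$.

*Making the ties exact.* We find rational points $\hat y^i$ within $C\rho^8h$ of $y^i$ that all have the same nonnegative $Z$-part and have exactly their block's set $S'$ as $S$-leaders.

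To do so, eliminate the $G$-coordinates from the tie equations of each $S'$. This leaves homogeneous equations in the $Z$-coordinates, with coefficients of $\mathrm{poly}(N)$ bits. Since $|e_Z|\le\rho^8h$, the $Z$-part of $y^1$ satisfies all of them within $2^{\mathrm{poly}(N)}\rho^8h$. Zero is a common nonnegative solution, so the error bound gives a nearby one. With that solution fixed, apply the error bound to the $G$-part of each point. The columns outside $S'$ still trail strictly.

*Closing the chain.* Append the point $\hat y^{2q+1}=\hat y^1+e'$. Regard the steps from $\hat y^{2i-1}$ to $\hat y^{2i}$ as sliding and the others as idle. The negative parts of the idle increments sum to at most $|e-e'|+2qC\rho^8h$.

Adding multiples of $z$ changes no $S$-leaders. Add one multiple to all points to make the first point nonnegative. Add multiples to the idle increments as in (6). To each sliding increment, add a nearly optimal multiple from the definition of $H_{S'}$. These last multiples are $O(\rho^{-3})$ by Lemma 3 and (6).

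Round the multiples up and the payoffs down to a dyadic grid, with a mesh that is a sufficiently small constant times $\varepsilon^2/q$. This produces an $S$-chain within the bit bound, and shows that
$$H_S(e')\ge\sum_{i\le q}H_{S'_i}(\hat y^{2i}-\hat y^{2i-1})-\rho^{-3}|e-e'|-2\varepsilon.$$

Apply the induction hypothesis to each retained part. The resulting endpoint errors sum to at most $q\rho^{-5}(2C+2)\rho^8h\le\varepsilon$. This proves (7).

*Summing the pieces.* Let $\Delta=\sum|e-e'|\le C(\Omega+|d_Z|)$. Superadditivity and the Lipschitz bound give
$$\sum H_S(e')\le H_S(d')+\rho^{-3}(\Delta+|d-d'|).$$
Sum (7) over the pieces and restore the payoff $\varepsilon|d|$ that was set aside. The lemma follows from
$$2\rho^{-3}\Delta+\Omega\le\rho^{-5}(\Omega+|d_Z|),\qquad2\rho\le\varepsilon,\qquad\rho^{1-D}+\rho^{-5}\le\rho^{-D}.$$
∎

**Step 4: A nearly optimal certificate exists.**

Take a curve from $0$ of length $1$ and payoff at least $U^*-\varepsilon$. Let $\rho_1$ be the largest power of two not exceeding $\varepsilon/C$, and put $\rho_{i+1}=\rho_i^{2D}$.

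For some $\rho=\rho_i$ with $i\le(m+n)/\varepsilon$, the times at which some gap or some coordinate of $y$ lies in $(\rho^{2D},\rho)$ have measure at most $\varepsilon$. Call the other times good. Since
$$\log(1/\rho)\le(2D)^{(m+n)/\varepsilon}\log(1/\rho_1),$$
a single bound $\Lambda=2^{\mathrm{poly}(N,1/\varepsilon)}$ suffices for everything below.

Cut the curve into blocks of length $\rho/4$. In a block with good times, let $y'$ and $y''$ be the first and last good points, and put $d=y''-y'$. These points have the same set $S$ of gaps at most $\rho^{2D}$ and the same set $Z$ of coordinates at most $\rho^{2D}$. Columns outside $S$ trail strictly between them.

The error bound gives rational points $\hat y'$ and $\hat y''$, within $C\rho^{2D}$ of $y'$ and $y''$, that vanish on $Z$ and are $S$-tied. Their other coordinates are at least $\rho/2$, and their leader set is exactly $S$.

Apply Lemma 4 with $z=\hat y''$ and $d'=\hat y''-\hat y'$. If the curve earns $p$ between $y'$ and $y''$, we obtain $a,p'\ge0$ such that
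$$\big((1+a)\hat y''-\hat y',\,p'\big)\in\mathcal K_S,\qquad p'-a/\varepsilon\ge p-10n\varepsilon|d|-2\rho^3.$$
Lemma 3 gives $p'\le|d|+\rho^3+2a$, and hence $a=O(\varepsilon(|d|+\rho^3))$.

Join these steps using a running multiplier $t$, initially $1$. After an idle step from $0$ to the first block, slide from $t\hat y'$ to $t(1+a)\hat y''$. Then multiply $t$ by $(1+a)(1+\rho^3)$ and move idly to the scaled starting point of the next block. This move is nondecreasing: a coordinate that has reached $\rho$ stays at least $\rho$, and the factor $1+\rho^3$ absorbs the errors $C\rho^{2D}$.

At each step, round the multiplier up and the payoff down to a multiple of $\rho^3$. This is allowed because $(\hat y'',0)$ and $(0,-1)$ belong to $\mathcal K_S$. There are $O(1/\rho)$ blocks, so the final multiplier is $1+O(\varepsilon)$.

The resulting certificate has value at least $U^*-O(n\varepsilon)$, and by Lemma 3 no certificate has value above $U^*$. Running the algorithm of Step 1 on the thresholds $0,\varepsilon,2\varepsilon,\dots,1$ proves the theorem. ∎
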